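\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{Assumption}{Assumption}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}

\title{\bf Selling Wind at Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study wind producers that privately observe their availability and submit arbitrary nondecreasing offer curves to a uniform-price auction with a price cap and random demand. If the demand density is positive, nonincreasing and not too steep over the range of the supply stack, the auction has exactly one Bayesian Nash equilibrium. This holds for any number of producers, any bounded joint distribution of availability, and any information structure. When demand is uniformly distributed, no information structure raises the expected markup above twice its complete-information value, and that value depends only on the largest availability. We then revisit the conclusions that Kakhbod, Ozdaglar and Schneider reached under Cournot competition. For a uniform demand shock, a class of demand curves that includes the smooth concave ones, and a one-parameter model of dispersion that contains their benchmark, the strategic effects change sign. Dispersing wind farms weakly raises curtailment and prices, and it can lower total welfare. Producers gain at least as much from dispersion as society does. Making availability public weakly lowers welfare.
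\end{abstract}

\section{Introduction}\label{sec:intro}

A wind farm burns no fuel, so its competitors know its marginal cost. What they do not know is how much it can produce. Since nearby farms share their weather, each producer's own availability is also a signal about everyone else's. The siting of wind farms and the publication of forecasts therefore affect market power.

\citet{KOS}, henceforth KOS, identified this channel. In a Cournot model with two levels of availability, they show that dispersing wind farms reduces strategic curtailment and raises welfare. For a duopoly with linear demand, they also show that producers may want less dispersion than society does, and that making availability public raises welfare.

KOS point out that Cournot competition is a simplification, because actual producers submit offer curves. But the auction with offer curves is a discontinuous game with infinite-dimensional actions. To our knowledge, neither existence nor uniqueness of its equilibrium has been established when capacities are private and correlated. Two questions are thus open. \emph{Does the auction in which wind is sold make a definite prediction? If it does, do dispersion and public forecasts still restrain market power?}

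Our main result, Proposition \ref{prop:unique}, answers the first question. Under a condition on the demand density alone (it must be positive, nonincreasing and not too steep on the relevant range), the auction has a unique equilibrium, and this equilibrium is in pure strategies. Producers may be asymmetric, their availabilities may have any bounded joint distribution, and each may hold any additional signal about the others. Offers may have steps and kinks. The reason is that, for producers with zero marginal cost, the supply function game is strongly monotone.

Uniqueness allows predictions that do not require knowing what producers know. With uniform demand, the expected markup under complete information depends only on the largest availability, and no information structure more than doubles it. Similar bounds hold for every smooth positive density (Proposition \ref{prop:markup}).

The answer to the second question is no. We take a uniform demand shock and a regular demand curve, and we extend the dispersion model of KOS to any number of producers and any bounded marginal distribution. Dispersion then weakly increases the expected quantity withheld at every price (Proposition \ref{prop:price}). This loss can exceed the gain from diversification, and producers value dispersion at least as much as society does (Proposition \ref{prop:welfare} and Example \ref{ex:welfare}). Publishing availability weakly raises the expected price and weakly lowers welfare (Proposition \ref{prop:public}).

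The reversal has a simple source. In a Cournot market, a rival with plenty of wind depresses the price, and the best reply is to produce less. In the auction, such a rival has spare units with which to undercut, and the best reply is to offer more at each price. A producer withholds most when it believes that its rivals have run out. Dispersion makes this event more likely, and a public forecast announces when it has occurred.

\subsection{Literature Review}

Three lines of work bear on the problem.
\begin{itemize}
\item[1.] Supply function equilibrium with known capacities. \emph{We allow private and correlated capacities.}
\item[2.] Multi-unit auctions with private costs or values. \emph{Our uniqueness result needs no symmetry, independence or functional form for offers.}
\item[3.] Oligopoly with private capacities. \emph{We allow a full offer curve in place of one quantity or one price.}
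\end{itemize}

The first line starts with \citet{KM} and \citet{GN}. \citet{H08} shows that a price cap and a chance of shortage select a unique equilibrium among symmetric firms, and we use the same selection. \citet{H07} solves the case of unequal capacities, a common constant cost and inelastic demand. The complete-information offers in the proof of Proposition \ref{prop:public} adapt his construction to elastic demand. \citet{A13} studies existence for asymmetric firms. Writing profit as an integral along the offer curve, and the form of the optimality conditions in Lemma \ref{lem:foc}, follow \citet{AP}. \citet{SB} study renewable producers that commit to offers before their availability is realized.

In the second line, \citet{V11} and \citet{MV} obtain equilibria that are unique among linear ones in Gaussian models without capacity limits. For indivisible units, \citet{M03} and \citet{R11} prove existence of pure equilibria with independent types, and \citet{JS} prove existence of mixed equilibria with correlated private values. \citet{HW} treat private costs with flat offers and find that transparency makes the market more competitive.

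The third line includes the Cournot models of KOS and \citet{Ri}, and the pricing model of \citet{SVV}. The closest paper to ours is \citet{FL}. In their baseline auction, capacities are independent and each firm names one price and one quantity. They find that private information about capacities restrains market power, which anticipates the price comparison in Proposition \ref{prop:public}.

The use of monotonicity to prove uniqueness goes back to \citet{Ro}, and to \citet{Ui} for Bayesian games. Our existence argument follows \citet{Mi} and \citet{DF}. The new steps are to show that this auction is monotone and to handle the discontinuity caused by ties. The search for bounds that hold across information structures is in the spirit of \citet{BM}.

Section \ref{sec:model} sets out the auction and Section \ref{sec:eq} establishes its equilibrium. Section \ref{sec:markup} bounds the markup. Sections \ref{sec:price} and \ref{sec:welfare} study dispersion, and Section \ref{sec:public} studies forecasting. Proofs not given in the text are in the Appendix.

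\section{Benchmark Model}\label{sec:model}

There are $N\ge2$ risk-neutral wind producers with zero marginal cost, and we put $n=N-1$. The \textbf{availability} of producer $i$ is a bounded random variable $w_i\ge0$. Let $W=\sum_iw_i$ and $w_{\max}=\max_iw_i$. Producer $i$ observes a \textbf{signal} $\omega_i$, with values in a standard Borel space, that reveals at least $w_i$. The joint distribution of the signals is arbitrary and commonly known. We write $\E_i$ for expectation given $\omega_i$. Availability is \emph{private} if $\omega_i=w_i$ for all $i$, and \emph{public} if $\omega_i=(w_1,\dots,w_N)$ for all $i$.

Prices lie between zero and a cap, normalized to $1$. Demand for wind at price $p$, net of price-taking generation, is $\theta-X(p)$. The function $X$ is continuously differentiable and nondecreasing, with $X(0)=0$. Inelastic demand, $X\equiv0$, is allowed. Put
\[
x(p)=pX'(p),\qquad C(p)=\int_0^px(u)\dd u .
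\]
The shock $\theta$ is independent of the signals and has distribution function $G$. Fix constants $\bar z\ge X(1)+W$ and $\bar w\ge(\sum_iw_i^2)^{1/2}$. Throughout, $G$ has a positive, continuously differentiable density $g$ on $[0,\bar z]$, with extreme values $g_{\min}$ and $g_{\max}$. Outside this range $G$ is unrestricted. We say that demand is \emph{uniform} if $g$ equals a constant $\kappa$ on $[0,\bar z]$.

After seeing $\omega_i$, and before $\theta$ is realized, producer $i$ submits an \textbf{offer}. This is a nondecreasing right-continuous function $S_i:[0,1]\to[0,w_i]$ with $S_i(1)=w_i$.\footnote{Offering a unit at the cap, rather than not at all, leaves the price unchanged and cannot reduce the producer's sales. So no producer would gain from violating $S_i(1)=w_i$.} Write
\[
Y=\sum_iS_i,\qquad Z=X+Y,\qquad R_i=Z-S_i,\qquad D=W-Y .
\]
Thus $D(p)$ is the wind withheld at price $p$. All sales take place at the lowest price $P$ with $Z(P)\ge\theta$, or at $P=1$ if there is no such price. Units offered exactly at $P$ are rationed pro rata. A strategy is a measurable map from signals to offers, and strategies that agree almost surely are identified.

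\section{Equilibrium}\label{sec:eq}

\begin{Assumption}\label{as:density}
There is $\eta<1$ such that $0\le-g'(z)\min\{z,\bar w\}\le\eta\,g(z)$ for all $z\in[0,\bar z]$.
\end{Assumption}

The assumption holds for uniform demand, and for $g(z)\propto(a+z)^{-k}$ with $a>0$ and $0\le k\le1$. It holds for exponential demand whose mean exceeds $\bar w$. It also holds for any given nonincreasing $g$ once ownership is sufficiently fragmented, since $\bar w$ can then be taken small.

\begin{Proposition}\label{prop:unique}
Under Assumption \ref{as:density}, for every joint distribution of availabilities and signals, the auction has exactly one Bayesian Nash equilibrium in pure or mixed strategies. This equilibrium is pure.
\end{Proposition}

To explain the result we need a way to treat ties. A \emph{position} in the supply stack is a pair $\xi=(p,r)\in[0,1]^2$, where $r$ is the accepted fraction of the units offered at $p$. Positions are ordered lexicographically. For a right-continuous function $f$ of bounded variation, with $f(0-)=0$, put
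\[
f(p,r)=(1-r)f(p-)+rf(p),
\]
and let $\mathrm df$ be the product of the Stieltjes measure of $f$ with Lebesgue measure in $r$. This measure has no atoms, and its distribution function is $f(\xi)$. Integrals against such measures run over all positions unless a range is shown. The ordinary chain rule and integration by parts apply to them.\footnote{Given finitely many nondecreasing functions, including $f(p)=p$, their sum maps the positions monotonically onto an interval. Each of them is a $1$-Lipschitz function of this sum, so the usual rules apply after a change of variable.}

Under pro-rata rationing the market clears where $Z(\xi)=\theta$, and producer $i$ sells $S_i(\xi)$. Its profit, averaged over $\theta$, is
\begin{equation}\label{eq:profit}
\pi_i(S)=\int pS_i\,g(Z)\dd Z+w_i\big[1-G(X(1)+W)\big].
\end{equation}
If $T_i$ is another offer, then $h_i=T_i-S_i$ vanishes at both ends of the stack. The derivative of $\pi_i$ in the direction $h_i$ is therefore
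\[
\int ph_i\,g(Z)\dd Z+\int pS_i\dd\big(g(Z)h_i\big)=\int h_i\,g(Z)\,(p\dd R_i-S_i\dd p).
\]
We collect these derivatives, with the sign changed, in
\[
\Gamma(S;h)=\sum_i\int h_i\,g(Z)\,(S_i\dd p-p\dd R_i).
\]

\begin{Lemma}\label{lem:mono}
Let Assumption \ref{as:density} hold and put $c=(1-\eta)g_{\min}/2$. For any two offer profiles $S,T$ with the same availabilities,
\[
\Gamma(T;T-S)-\Gamma(S;T-S)\ge c\int|T-S|^2\dd p,
\]
where $|\cdot|$ is the Euclidean norm.
\end{Lemma}

\begin{proof}
Let $h=T-S$ and $\bar h=\sum_ih_i$. We differentiate $\Gamma(S+\lambda h;h)$ in $\lambda\in[0,1]$. Writing $S,Z,R_i$ for the values at the offer profile $S+\lambda h$, and $g,g'$ for $g(Z),g'(Z)$, the derivative is
\[
\int\big(g|h|^2+g'\bar h\langle h,S\rangle\big)\dd p-\int pg'\bar h\sum_ih_i\dd R_i-\int pg\sum_ih_i\dd(\bar h-h_i).
\]
We have $\sum_ih_i\dd R_i=\bar h\dd Z-\sum_jh_j\dd S_j$ and $\sum_ih_i\dd(\bar h-h_i)=\frac12\dd(\bar h^2-|h|^2)$. Integrate the last term by parts. There are no boundary terms. With $e=\frac12(\bar h^2+|h|^2)$, the derivative becomes
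\[
\int\big(ge+g'\bar h\langle h,S\rangle\big)\dd p+\int p\,(-g')\Big(e\dd Z-\bar h\sum_jh_j\dd S_j\Big).
\]
Now $|\bar h|\,|h|\le e$. Since $\mathrm dZ\ge\sum_j\mathrm dS_j$ and $g'\le0$, the second integral is nonnegative. Since $|S|\le\min\{Z,\bar w\}$, the first is at least $(1-\eta)\int ge\dd p\ge c\int|h|^2\dd p$. Integrating over $\lambda$ gives the result.
\end{proof}

The inequality holds state by state, so it survives any expectation. This is why Proposition \ref{prop:unique} needs no restriction on dependence or information. Existence takes more work, because profits jump when one producer undercuts another. The Appendix resolves this by spreading each step of an offer over a small, randomly shifted interval of prices.

To describe the equilibrium, define
\[
m_i(\xi)=\E_i\int_{\le\xi}g(Z)\,(p\dd R_i-S_i\dd p).
\]
This is the expected loss from offering one unit at position $\xi$ instead of at price zero: sales forgone, less the gain from a higher price on the producer's other units.

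\begin{Lemma}\label{lem:foc}
In any equilibrium, for each $i$ and almost surely, $m_i\ge0$ everywhere and $m_i=0$ at $\mathrm dS_i$-almost every position. Under Assumption \ref{as:density} these conditions are also sufficient.
\end{Lemma}

The positions with $S_i<w_i$ form an initial segment that carries $\mathrm dS_i$. So with uniform demand, a profile is the equilibrium whenever, for every $i$,
\begin{equation}\label{eq:verify}
\text{the measure } p\dd(\E_iR_i)-S_i\dd p\text{ is nonnegative and vanishes on }\{S_i<w_i\}.
\end{equation}

\section{Market Power vs.\ Information}\label{sec:markup}

Let $P^c$ be the competitive price, obtained when all wind is offered at zero, and let $\mu=\E[P-P^c]$ be the \textbf{expected markup}. Define
\[
\psi(w)=\max_{0\le p\le1}\{pw-C(p)\},\qquad \Lambda=g_{\max}/g_{\min}.
\]
For inelastic demand $\psi(w)=w$. In general $\psi$ is nondecreasing, and $\psi(w)>0$ for $w>0$ because $C(p)=o(p)$. The next result does not use Assumption \ref{as:density}.

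\begin{Proposition}\label{prop:markup}
For every joint distribution of availabilities and signals, every equilibrium satisfies
\[
g_{\min}\max_i\E\,\psi(w_i/\Lambda)\ \le\ \mu\ \le\ 2g_{\max}\,\E\,\psi(\Lambda w_{\max}).
\]
If demand is uniform and availability is public, then $\mu=\kappa\,\E\,\psi(w_{\max})$.
\end{Proposition}

\begin{proof}
Any randomization can be included in the signals, so we take the equilibrium to be pure. Let $A_i(\xi)=\int_{\le\xi}p\dd S_i$ and $A=\sum_iA_i$. Let $B=A(1,1)=\int D\dd p$, the value of all wind at the prices asked for it. Since $\mu=\E\int[G(X+W)-G(Z)]\dd p$, we have $g_{\min}\E B\le\mu\le g_{\max}\E B$.

Note that $\int_{\le\xi}p\dd R_i=A-A_i+C$ and $\int_{\le\xi}S_i\dd p=pS_i-A_i$. As $\Lambda\ge1$ and $A_i\ge0$, Lemma \ref{lem:foc} gives
\begin{equation}\label{eq:two}
\E_iA+C\ge pS_i/\Lambda\ \text{ everywhere},\qquad \E_iA+C\le\Lambda pS_i\quad \mathrm dS_i\text{-a.e.}
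\end{equation}
Producer $i$'s units above $\xi$ are priced at $p$ or more, so $B-A\ge p(w_i-S_i)$. The first inequality in \eqref{eq:two} then gives $\E_iB\ge pw_i/\Lambda-C(p)$ for every $p$, that is,
\begin{equation}\label{eq:lower}
\E_iB\ge\psi(w_i/\Lambda).
\end{equation}
This proves the lower bound.

The second inequality gives $\E_iA\le\psi(\Lambda w_i)$, $\mathrm dA_i$-a.e. Put $\Psi=\psi(\Lambda w_{\max})$, and read terms with a zero denominator as zero. Since $\int A\dd A=B^2/2$ and producer $i$ knows $A_i$,
\[
\E\frac{B^2}{2\Psi}=\sum_i\E\int\frac{A}{\Psi}\dd A_i\le\sum_i\E\int\frac{\E_iA}{\psi(\Lambda w_i)}\dd A_i\le\E B .
\]
By the Cauchy--Schwarz inequality, $(\E B)^2\le\E[B^2/\Psi]\,\E\Psi\le2\,\E B\,\E\Psi$. This proves the upper bound.

With uniform demand and public availability, $\Lambda=1$ and $\E_iA=A$. Then \eqref{eq:lower} gives $B\ge\psi(w_{\max})$. Also $A\le\psi(w_{\max})$ holds $\mathrm dA$-a.e., which gives $B\le\psi(w_{\max})$.
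\end{proof}

\begin{Corollary}\label{cor:robust}
\begin{itemize}
\item[(i)] With uniform demand, no information structure yields more than twice the expected markup obtained when availability is public.
\item[(ii)] Fix a distribution $F$ on $[0,H]$, and let demand be uniform with $\bar z\ge X(1)+NH$. Among all information structures and all joint distributions with marginals $F$, the expected price is lowest when $w_1=\dots=w_N$ and availability is private.
\item[(iii)] If $w_i\le k/N$ for all $i$, then $\mu\le2g_{\max}\Lambda k/N$ in every equilibrium. If also $X'\ge b>0$, then $\mu\le g_{\max}\Lambda^2k^2/(bN^2)$.
\end{itemize}
\end{Corollary}

For (ii), common wind is in effect public, so it attains the lower bound, while $\E P^c$ depends only on $\E W$. For (iii), use $\psi(w)\le w$ and $\psi(w)\le w^2/(2b)$.

The factor in (i) cannot be replaced by one: partial information can be worse than complete information.

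\begin{Example}\label{ex:partial}
Let $N=2$, $X\equiv0$ and $w_2=1$, with uniform demand. In three equally likely states, $w_1$ equals $2/5$, $1$ and $1$. Producer 1 sees only $w_1$. Producer 2 learns only whether the third state has occurred. Then $\mu>\kappa$, whereas $\mu=\kappa$ when availability is public.
\end{Example}

\section{Strategic Curtailment and Price vs.\ Dispersion}\label{sec:price}

We now specialize the model in order to vary dependence continuously.

\begin{Assumption}\label{as:disp}
Each $w_i$ has distribution $F$ on $[0,H]$. For some $d\in[0,1]$, the distribution of each pair $(w_i,w_j)$, $i\ne j$, is a mixture of independent draws from $F$, with weight $d$, and identical draws, with weight $\rho=1-d$. Availability is private.
\end{Assumption}

\begin{Assumption}\label{as:regular}
Demand is uniform, with $\bar z\ge X(1)+NH$, and $x(p)=pX'(p)$ is nondecreasing.
\end{Assumption}

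We call $d$ the \textbf{dispersion}. Assumption \ref{as:disp} covers every exchangeable two-state distribution with nonnegative correlation. In particular, the benchmark of KOS, with prior $\beta$ and dispersion parameter $d_0$, is the case $d=d_0/(\beta+d_0(1-\beta))$, which is increasing in $d_0$. The condition on $x$ holds whenever the demand curve $\theta-X(p)$ is concave.

Let $t=-\ln p$, so that $t$ increases as the price falls from the cap, and let a dot denote the derivative in $t$. For $w\sim F$, put $\bar F(s)=\Pr\{w>s\}$ and $\ell(z)=\E(w-z)^+$.

\begin{Lemma}\label{lem:ode}
Let Assumptions \ref{as:disp} and \ref{as:regular} hold with $d<1$.
\begin{itemize}
\item[(i)] The equation
\begin{equation}\label{eq:mean}
\bar\delta+\rho y=\ell(x+d\,y),\qquad y=n\dot{\bar\delta},\qquad\bar\delta(0)=0
\end{equation}
has a unique solution, and $y\ge0$. Put $\phi=x+d\,y$. In equilibrium a producer with availability $w$ offers $S=w-\delta(t,w)$, where
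\begin{equation}\label{eq:type}
\delta+\rho n\dot\delta=(w-\phi)^+,\qquad\delta(0,w)=0 .
\end{equation}
Moreover $\E\,\delta(t,w)=\bar\delta(t)$.
\item[(ii)] If a Lipschitz function $\hat\delta$ has $\hat\delta(0)=0$ and satisfies $\hat\delta+\rho\hat y\ge\ell(x+d\,\hat y)$ a.e., where $\hat y=n\dot{\hat\delta}$, then $\hat\delta\ge\bar\delta$.
\item[(iii)] As $d\uparrow1$, these offers converge in $L^2(F\otimes\mathrm dp)$ to the equilibrium offers for $d=1$.
\end{itemize}
\end{Lemma}

At each price, only producers with availability above the threshold $\phi$ withhold. Let $Q$ be the wind sold and $Q^c$ the competitive quantity. \textbf{Strategic curtailment} is $Q^c-Q=X(P)-X(P^c)$.

\begin{Proposition}\label{prop:price}
Under Assumptions \ref{as:disp} and \ref{as:regular}, $\E D(p)$ is nondecreasing in $d$ at every price $p$. Consequently the price is nondecreasing in $d$ in the sense of first-order stochastic dominance, and expected strategic curtailment is nondecreasing in $d$.
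\end{Proposition}

\begin{proof}
Let $d<\tilde d<1$, and let $(\hat\delta,\hat y)$ solve \eqref{eq:mean} for $\tilde d$. Since $\ell$ is $1$-Lipschitz and $\hat y\ge0$,
\[
\hat\delta+\rho\hat y=\ell(x+\tilde d\,\hat y)+(\tilde d-d)\hat y\ge\ell(x+d\,\hat y).
\]
Lemma \ref{lem:ode}(ii) gives $\hat\delta\ge\bar\delta$, and $\E D=N\bar\delta$. The case $\tilde d=1$ follows from Lemma \ref{lem:ode}(iii) and right-continuity. Finally, for $p<1$,
\begin{equation}\label{eq:cdf}
\Pr\{P>p\}=\Pr\{P^c>p\}+\kappa\,\E D(p),
\end{equation}
and $\Pr\{P^c>p\}=1-G(0)-\kappa(X(p)+\E W)$ does not depend on $d$.
\end{proof}

\section{Social Welfare and Profit vs.\ Dispersion}\label{sec:welfare}

As in KOS, welfare is the area under the inverse demand curve for wind. With prices confined to $[0,1]$, this is
\[
U(Q)=\int_0^1\min\{Q,(\theta-X(p))^+\}\dd p .
\]
Let $\mathcal W(d)$ be expected welfare and $\Pi(d)$ the expected total profit of the wind producers.

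\begin{Proposition}\label{prop:welfare}
Let Assumptions \ref{as:disp} and \ref{as:regular} hold.
\begin{itemize}
\item[(i)] Up to a constant that does not depend on $d$,
\[
\mathcal W(d)=\underbrace{\frac{\kappa}{2}Nn\Var(w_1)\,d}_{\text{diversification}}\ -\ \underbrace{\kappa\int_0^1x(p)\,\E D(p)\dd p}_{\text{loss from strategic curtailment}},
\]
and both of the marked terms are nondecreasing in $d$.
\item[(ii)] $\Pi(d)-\mathcal W(d)$ is nondecreasing in $d$.
\end{itemize}
\end{Proposition}

The two effects that reinforce each other in the Cournot model work against each other here. By (ii), any increase in dispersion that raises welfare raises total profit by at least as much. If producers' preferences over siting are biased, the bias is toward too much dispersion. The strategic loss can outweigh diversification even in a two-state duopoly with linear demand.

\begin{Example}\label{ex:welfare}
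Let $N=2$ and $X(p)=p$, with uniform demand. Let availability be private and equal to $H=1$ or $L=1-\varepsilon^2$ with equal probability, where $0<\varepsilon<1$. Then
\[
\mathcal W(0)-\mathcal W(1)=\frac{\kappa\varepsilon^3}{18}\,(4-9\varepsilon+\varepsilon^3).
\]
For $4/5\le L<1$, independent wind yields strictly lower welfare than perfectly correlated wind.
\end{Example}

\section{Public Forecasting: Does It Help?}\label{sec:public}

Following KOS, we model a high-quality forecast by making availability public. The distribution of wind is unchanged, so only the strategic effect is present. Let $K_s=\#\{i:w_i>s\}$.

\begin{Proposition}\label{prop:public}
Under Assumptions \ref{as:disp} and \ref{as:regular}, making availability public weakly raises $\E(P-q)^+$ for every $q\in[0,1]$. Hence it weakly raises the expected price and weakly lowers expected welfare.

Suppose also that, for a set of levels $s>0$ of positive measure, $K_s$ takes at least two different positive values with positive probability. Then the expected price rises strictly, and if $X'>0$ expected welfare falls strictly.
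\end{Proposition}

For nondegenerate $F$, the extra condition holds in every duopoly with $d>0$, and for every $N$ when availabilities are independent.\footnote{Strict comparisons of expected price or welfare persist when $g$ is close to a constant. If $T$ is an equilibrium for $g$ and $S$ is the equilibrium for $\kappa$, then \eqref{eq:vi} and \eqref{eq:stable} in the Appendix give $\E\int|T-S|^2\dd p=O(\sup|g-\kappa|)$.}

The simplest case shows why the result holds. Let $X\equiv0$, let each $w_i$ be $0$ or $1$, and let $K$ producers have wind. With public availability, Proposition \ref{prop:markup} gives $\mu=\kappa\Pr\{K\ge1\}$. With private availability, a producer with wind expects $\gamma=\E K^2/\E K-1$ active rivals. By \eqref{eq:verify} it offers $p^{1/\gamma}$, so $\mu=\kappa(\E K)^2/\E K^2$. The comparison is then the second-moment inequality of \citet{CE}. Withholding is convex in the number of rivals, so learning that rivals are few raises it by more than learning that they are many lowers it. The general proof applies this idea to each level $s$ of availability and then controls the interaction between levels.

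\section{Conclusion}

Under a condition on the demand density, a uniform-price auction among wind producers has one equilibrium, whatever the producers know about each other. Questions about siting and forecasting can therefore be studied with offer curves directly. With uniform, regular demand and the dispersion model above, the strategic effects are the opposite of those under Cournot competition. Dispersion and forecasts have operational benefits, such as lower balancing costs, that lie outside our model. But a reduction in market power cannot be counted among their benefits without regard to the bidding format.

Several questions remain. We have not proved existence or uniqueness for bell-shaped demand densities, where only the bounds of Proposition \ref{prop:markup} apply. We have not ranked partial forecasts, or forms of dependence beyond Assumption \ref{as:disp} and Corollary \ref{cor:robust}(ii). The best constant in Corollary \ref{cor:robust}(i) lies in $(1,2]$, and we do not know its value.

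\appendix
\section{Proofs omitted from the text}

\begin{proof}[\bf Proof of Proposition \ref{prop:unique}]
Let $\mathcal S$ be the set of pure strategy profiles, in the Hilbert space with squared norm $\E\int|S|^2\dd p$. It is convex and bounded. It is also closed. Indeed, a convergent sequence has a subsequence that converges almost surely in $L^2[0,1]$. The limit of the $i$th coordinate is a function of $\omega_i$ and has a unique version that is an offer. Hence $\mathcal S$ is weakly compact. Write $\bar\Gamma=\E\Gamma$. All integrands and total masses below are uniformly bounded.

\medskip\noindent\textbf{Claim 1.} \emph{A profile $S$ is an equilibrium if and only if}
\begin{equation}\label{eq:vi}
\bar\Gamma(S;T-S)\ge0\quad\text{for all }T\in\mathcal S.
\end{equation}

Let $h$ be $T-S$ with all coordinates except the $i$th set to zero. The function $\lambda\mapsto\E\pi_i(S+\lambda h)$ has derivative $-\bar\Gamma(S+\lambda h;h)$. In equilibrium this is nonpositive at $\lambda=0$, and summing over $i$ gives \eqref{eq:vi}. This direction does not use Assumption \ref{as:density}. Conversely, the derivative is nonincreasing in $\lambda$ by Lemma \ref{lem:mono}, so \eqref{eq:vi} rules out profitable deviations.

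\medskip
Call $T\in\mathcal S$ \emph{smooth} if its offers vanish at $0$ and are Lipschitz with a deterministic constant.

\medskip\noindent\textbf{Claim 2.} \emph{There is $S\in\mathcal S$ with $\bar\Gamma(T;T-S)\ge0$ for all smooth $T$.}

For smooth $T$, the map $S\mapsto\bar\Gamma(T;T-S)$ is affine and continuous, so the inequality defines a weakly closed set. By compactness it suffices to treat finitely many $T^1,\dots,T^k$. Let $M_{jl}=\bar\Gamma(T^j;T^j-T^l)$. Lemma \ref{lem:mono} gives $M_{jl}+M_{lj}\ge0$, so $\nu^\top M\nu\ge0$ for every probability vector $\nu$. By the minimax theorem for matrix games, some probability vector $\lambda$ has $M\lambda\ge0$. Then $S=\sum_l\lambda_lT^l$ satisfies all $k$ inequalities.

\medskip\noindent\textbf{Claim 3.} \emph{This $S$ satisfies $\bar\Gamma(T;T-S)\ge0$ for all $T\in\mathcal S$.}

For $a,\varepsilon\in(0,1)$, map positions to prices by
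\[
\varphi(p,r)=\min\{(p-\varepsilon a)^+,\,1-\varepsilon\}+\varepsilon r .
\]
Let $\hat T_j$ be the distribution function of the image of $\mathrm dT_j$ under $\varphi$. It vanishes at $0$ and has Lipschitz constant at most $w_j/\varepsilon$, so $\hat T$ is smooth. With $\hat Z=X+\sum_j\hat T_j$,
\begin{equation}\label{eq:smooth}
\Gamma(\hat T;\hat T-S)=\sum_i\int(\hat T_i-S_i)\,g(\hat Z)(\hat T_i-x)\dd p+\sum_{i\ne j}\int\big[p\,(S_i-\hat T_i)\,g(\hat Z)\big]\circ\varphi\ \dd T_j .
\end{equation}
Average this over $a\in(0,1)$ and let $\varepsilon\to0$. Since $\hat T\to T$ at continuity points, the first sum converges to the corresponding part of $\Gamma(T;T-S)$.

Consider the second sum. We have $\varphi(p,r)\to p$. Any two fixed positions are ordered by $\varphi$ lexicographically once $\varepsilon$ is small. Hence $\hat T_j(\varphi(\xi))\to T_j(\xi)$ for every $j$ and $\xi$. It remains to examine $S_i\circ\varphi$.
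\begin{itemize}
\item If $0<p<1$, then $S_i(\varphi(p,r))$ tends to $S_i(p)$ for $a<r$ and to $S_i(p-)$ for $a>r$. The average over $a$ is $S_i(p,r)$.
\item If $p=1$ and $r<1$, the limit is $S_i(1-)\le S_i(1,r)$.
\item If $p=0$, the whole integrand tends to zero.
\end{itemize}
By bounded convergence, the average of \eqref{eq:smooth} has a limit that is at most $\Gamma(T;T-S)$. Its expectation is nonnegative by Claim 2. This proves Claim 3.

\medskip
Apply Claim 3 to $S+\lambda(T-S)$, divide by $\lambda$, and let $\lambda\downarrow0$. This gives \eqref{eq:vi}, so $S$ is an equilibrium. By Lemma \ref{lem:mono} and \eqref{eq:vi},
\begin{equation}\label{eq:stable}
c\,\E\int|T-S|^2\dd p\le\bar\Gamma(T;T-S)\quad\text{for all }T\in\mathcal S.
\end{equation}
If $T$ is also an equilibrium, the right side is nonpositive, so $T=S$.

Finally, a mixed equilibrium is a pure equilibrium of the game in which each signal includes an independent randomizing device. The profile $S$ remains an equilibrium of that game, and by the argument just given it is the only one.
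\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:foc}]
Integrating by parts and conditioning on $\omega_i$,
\[
\bar\Gamma(S;T-S)=\sum_i\E\Big[\int m_i\dd T_i-\int m_i\dd S_i\Big].
\]
So the stated conditions imply \eqref{eq:vi}, which proves sufficiency.

Conversely, every equilibrium satisfies \eqref{eq:vi}. Let producer $i$ deviate, on any event determined by $\omega_i$, by offering everything at a rational price $q$. It follows that almost surely
\[
\int m_i\dd S_i\le w_i\int_0^1m_i(q,r)\dd r\quad\text{for all rational }q\in[0,1].
\]
The function $m_i(p,r)$ is nondecreasing in $r$ and vanishes for $p=0$. For $p>0$ we have $m_i(q,r)\to m_i(p,0)$ as $q\uparrow p$. Hence the infimum of the right side over $q$ is $w_iv$, where $v=\inf_\xi m_i(\xi)\le0$. Therefore $m_i=v$ holds $\mathrm dS_i$-a.e.

If $w_i>0$, the set $\{S_i\le\varepsilon\}$ has positive $\mathrm dS_i$-measure for each $\varepsilon>0$, and $m_i\ge-g_{\max}\varepsilon$ on it. So $v=0$. If $w_i=0$, the conditions hold trivially.
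\end{proof}

\begin{proof}[\bf Proof of Example \ref{ex:partial}]
By \eqref{eq:lower}, $\E_2B\ge1$, so $\mu\ge\kappa$. Suppose $\mu=\kappa$. Then $m_2(1,1)=\kappa(\E_2B-1)=0$. Since $m_2(1,\cdot)$ is nonnegative and nondecreasing, it vanishes identically. In particular, producer 1 never offers a positive amount exactly at the cap.

Now raise $w_2$ to $2$ and let producer 2 offer the extra unit at the cap. This leaves $m_2$ unchanged and raises $m_1$ only at the cap. By Lemma \ref{lem:foc} we obtain an equilibrium of the new market, and it has $S_2(1-)\le1$.

On the other hand, consider the offers $S_i(p)=(4p+k_ip^2)/5$ for $p<1$. In the three states, let $k_1$ be $-2,1,1$ and let $k_2$ be $-1,-1,2$. These offers are nondecreasing and respect each producer's information. They satisfy $S_1(1-)=w_1$ and $S_i=p\,\E_iS_j'$ for $j\ne i$ and $p<1$. By \eqref{eq:verify} they form an equilibrium of the new market. It has $S_2(1-)=6/5$ in the third state, contradicting uniqueness.
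\end{proof}

The remaining proofs use an elementary \emph{comparison principle}. If $f$ is locally Lipschitz in $t$, $f(0)=0$, and $\dot f\ge0$ a.e.\ on $\{f<0\}$, then $f\ge0$.

\begin{proof}[\bf Proof of Lemma \ref{lem:ode}]
(i) The map $y\mapsto\rho y-\ell(x+d\,y)$ increases with slope at least $\rho>0$. So \eqref{eq:mean} defines $y$ as a Lipschitz function of $(\bar\delta,x)$, and there is a unique global solution. The sign of $y$ is that of $\ell(x)-\bar\delta$. Since $x$ is nonincreasing in $t$, $\ell(x)$ is nondecreasing in $t$. Thus $\bar\delta$, which starts at $0\le\ell(x)$ and decreases wherever it exceeds $\ell(x)$, never exceeds it. Hence $y\ge0$ and $\phi\ge0$.

Multiplying \eqref{eq:mean} by $d$ gives $\rho\phi-d\,\ell(\phi)=\rho x-d\,\bar\delta$. The left side is strictly increasing in $\phi$ and the right side is nonincreasing in $t$. So $\phi$ is nonincreasing in $t$. The solution of \eqref{eq:type} is
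\begin{equation}\label{eq:conv}
\delta(t,w)=\int_0^t\frac{e^{-u/(\rho n)}}{\rho n}\,\big(w-\phi(t-u)\big)^+\dd u .
\end{equation}
It is nondecreasing in $t$, and $0\le\delta\le(w-\phi)^+$. So $S=w-\delta$, extended to $p=0$ by continuity, is an offer. Both $\E\delta$ and $\bar\delta$ solve $f+\rho n\dot f=\ell(\phi)$ with $f(0)=0$, so they are equal. By Assumption \ref{as:disp},
\[
p\,\frac{\partial}{\partial p}\E_iR_i=x+d\,y+\rho n\dot\delta(t,w_i)=\max\{w_i,\phi\}-\delta(t,w_i).
\]
This equals $S_i$ when $w_i>\phi$. When $w_i\le\phi$, it is at least $S_i=w_i$. So \eqref{eq:verify} holds.

(ii) Wherever $\hat\delta<\bar\delta$, we have $\rho\hat y-\ell(x+d\,\hat y)\ge-\hat\delta>-\bar\delta=\rho y-\ell(x+d\,y)$, and so $\hat y>y$. The comparison principle applies.

(iii) Take a market with dispersion $1$ and equilibrium $S$. Let $T$ be the profile in which each producer uses the offer constructed for $d<1$. With uniform demand, rivals enter $\bar\Gamma(T;T-S)$ only through $\E_iR_i$. This function differs from its value under dispersion $d$ by at most $2nH(1-d)$ in total variation. With the latter value in its place, the expression is nonpositive by \eqref{eq:verify}. So \eqref{eq:stable} gives $\E\int|T-S|^2\dd p=O(1-d)$.
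\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:welfare}]
(i) If $0<\theta<X(1)+W$, then $Q=\theta-X(P)$ and $U(Q)=\int_0^1(\theta-X)^+\dd p-C(P)$, and likewise for $Q^c$ and $P^c$. For other $\theta$, the equilibrium and competitive outcomes coincide. Also $U(Q^c)=U(W)$. Hence
\begin{equation}\label{eq:dwl}
U(Q)=U(W)-\big[C(P)-C(P^c)\big].
\end{equation}
The average of $U(W)$ over $\theta$ is $\int_0^1\int_0^W[1-G(q+X(p))]\dd q\dd p=a_1W-\kappa W^2/2$, for a constant $a_1$. With \eqref{eq:cdf},
\[
\mathcal W=a_1\E W-\frac\kappa2\E W^2-\kappa\int x\,\E D\dd p .
\]
Since $\Var(W)=N(1+n\rho)\Var(w_1)$, part (i) follows from Proposition \ref{prop:price}.

(ii) Sum \eqref{eq:profit} over $i$ and use $\int pY\dd Y=\frac12W^2-\frac12\int Y^2\dd p$. For a constant $a_2$,
\[
\Pi=a_2\E W-\frac\kappa2\E W^2-\kappa\int x\,\E D\dd p-\frac\kappa2\int\E Y^2\dd p .
\]
So we must show that $\int\E Y^2\dd p$ is nonincreasing in $d$. By Lemma \ref{lem:ode}(iii), it suffices to compare $d<\tilde d<1$. We mark the objects for $\tilde d$ with a tilde. At each price,
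\[
\E Y^2=N\,\E S^2+Nn\big[\rho\,\E S^2+d\,(\E S)^2\big].
\]
We know that $\E\tilde S\le\E S$ and $(\E S)^2\le\E S^2$. It therefore suffices to prove $\E\tilde S^2\le\E S^2$.

By \eqref{eq:conv}, $\delta$ is $1$-Lipschitz in $w$, so $S$ is nondecreasing in $w$. So is $\rho n\dot\delta=(S-\phi)^+$, which vanishes for $w\le\phi$. Let $J$ be an event of the form $\{w>s\}$ or $\{w\ge s\}$. Put
\[
\delta_J=\E[\delta\mathbf 1_J],\qquad y_J=n\dot\delta_J,\qquad\ell_J(z)=\E[(w-z)^+\mathbf 1_J].
\]
Then $\delta_J+\rho y_J=\ell_J(\phi)$. We claim that
\begin{equation}\label{eq:tail}
\ell_J(\phi)-\ell_J(\tilde\phi)\le(\tilde d-d)\,\tilde y_J .
\end{equation}
This is clear if $\phi\ge\tilde\phi$. Suppose $\phi<\tilde\phi$, so that $\tilde y>0$. We first show
\begin{equation}\label{eq:whole}
\ell(\phi)-\ell(\tilde\phi)\le(\tilde d-d)\,\tilde y .
\end{equation}
If $y\le\tilde y$, then by \eqref{eq:mean} and Proposition \ref{prop:price} the left side is at most $\rho y-\tilde\rho\tilde y\le(\tilde d-d)\tilde y$. If $y>\tilde y$, it is at most $\tilde\phi-\phi=\tilde d\,\tilde y-d\,y\le(\tilde d-d)\tilde y$.

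Next, fix $z<\tilde\phi$. The functions $\dot{\tilde\delta}$ and $\mathbf 1_J$ are nondecreasing in $w$, so they have nonnegative covariance given $w>z$. Since $\dot{\tilde\delta}$ vanishes for $w\le z$, this says $\tilde y_J\bar F(z)\ge\tilde y\Pr(J\cap\{w>z\})$. Integrating over $z\in(\phi,\tilde\phi)$,
\[
\tilde y_J\,[\ell(\phi)-\ell(\tilde\phi)]\ge\tilde y\,[\ell_J(\phi)-\ell_J(\tilde\phi)].
\]
Together with \eqref{eq:whole}, this proves \eqref{eq:tail}.

Wherever $\tilde\delta_J<\delta_J$, we now have
\[
\rho y_J<\tilde\rho\tilde y_J+\ell_J(\phi)-\ell_J(\tilde\phi)\le\rho\tilde y_J .
\]
By the comparison principle, $\tilde\delta_J\ge\delta_J$ for every $J$. Hence $\E[(S-\tilde S)f]\ge0$ for every bounded, nonnegative, nondecreasing function $f$ of $w$. Taking $f=S+\tilde S$ completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Example \ref{ex:welfare}]
For $d=0$, let $S=p(1+\ln(w/p))$ for $p\le w$, and $S=w$ for $p>w$. This satisfies \eqref{eq:verify}, and $\int p(w-S)\dd p=w^3/18$. Thus
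\[
\int p\,\E D\dd p=\frac{1+L^3}{18}=\frac19-\frac{\varepsilon^2}6+\frac{\varepsilon^4}6-\frac{\varepsilon^6}{18}.
\]
For $d=1$, let $S=\min\{w,\sigma\}$, where
\[
\sigma(p)=p\Big(1+\varepsilon+\ln\frac{1-\varepsilon}p\Big)\ \text{ for }p\le1-\varepsilon,\qquad\sigma(p)=2p-p^2\ \text{ for }p\ge1-\varepsilon .
\]
Then $\sigma(1-\varepsilon)=L$ and $\sigma(1)=1$. We have $\sigma=p(1+\sigma')$ on the first interval and $\sigma=p(1+\sigma'/2)$ on the second. So \eqref{eq:verify} holds, and integration gives
\[
\int p\,\E D\dd p=\frac19-\frac{\varepsilon^2}6+\frac{2\varepsilon^3}9-\frac{\varepsilon^4}{12}.
\]
The gain from diversification is $\kappa\Var(w_1)=\kappa\varepsilon^4/4$. Proposition \ref{prop:welfare}(i) now gives the formula. The factor $4-9\varepsilon+\varepsilon^3$ is decreasing on $[0,1]$ and positive at $\varepsilon=1/\sqrt5$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:public}]
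Let $D^{\mathrm{priv}}$ and $D^{\mathrm{pub}}$ be the quantities withheld in the two equilibria, and fix $q\in[0,1]$. By \eqref{eq:cdf}, the first assertion is equivalent to
\begin{equation}\label{eq:goal}
\E\int_q^1D^{\mathrm{priv}}\dd p\le\E\int_q^1D^{\mathrm{pub}}\dd p .
\end{equation}
For $s>0$, let $\tau_s=\sup\{p\le1:x(p)<s\}$, which is positive. Define
\[
\zeta_{s,\gamma}(p)=\big(1-(p/\tau_s)^{1/\gamma}\big)^+\ \text{ for }\gamma>0,\qquad\zeta_{s,0}(p)=\mathbf 1\{p<\tau_s\}.
\]
These functions take values in $[0,1]$, are nondecreasing in $t$, and satisfy
\begin{equation}\label{eq:layer}
\zeta_{s,\gamma}+\gamma\dot\zeta_{s,\gamma}=\mathbf 1\{x<s\}\quad\text{a.e.}
\end{equation}
Put $j_s(\gamma)=\int_q^1\zeta_{s,\gamma}\dd p$ and $\gamma_s=n(\rho+d\,\bar F(s))$. We prove \eqref{eq:goal} through three inequalities. Terms with $K_s=0$ are read as zero.

\medskip\noindent\textbf{Claim 1.} $\displaystyle\E\int_q^1D^{\mathrm{priv}}\dd p\le\int_0^HN\bar F(s)\,j_s(\gamma_s)\dd s$.

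By Lemma \ref{lem:ode}(iii) and the continuity of $j_s$, we may take $d<1$. Let
\[
\hat\delta=\int_0^H\bar F(s)\,\zeta_{s,\gamma_s}\dd s,\qquad\hat y=n\dot{\hat\delta},\qquad\alpha_s=n\,d\,\bar F(s)\,\dot\zeta_{s,\gamma_s}.
\]
Then $\hat\delta$ is Lipschitz in $t$, $\hat\delta(0)=0$, and $\int_0^H\alpha_s\dd s=d\,\hat y$. By \eqref{eq:layer}, $0\le\alpha_s\le\mathbf 1\{s>x\}$. Since $\bar F$ is nonincreasing,
\[
\hat\delta+\rho\hat y=\ell(x)-\int_0^H\bar F(s)\alpha_s\dd s\ge\ell(x)-\int_x^{x+d\,\hat y}\bar F(s)\dd s=\ell(x+d\,\hat y).
\]
Lemma \ref{lem:ode}(ii) gives $\bar\delta\le\hat\delta$. Multiply by $N$ and integrate over $p\in[q,1]$.

\medskip\noindent\textbf{Claim 2.} $N\bar F(s)\,j_s(\gamma_s)\le\E[K_s\,j_s(K_s-1)]$ \emph{for every $s>0$.}

If $q\ge\tau_s$, then $j_s=0$. Otherwise, with $\nu=\gamma/(1+\gamma)$,
\[
j_s(\gamma)=\tau_s-q-\tau_s\,\nu\big(1-(q/\tau_s)^{1/\nu}\big).
\]
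For $a\in(0,\infty]$, the function $\nu(1-e^{-a/\nu})$ is concave and nondecreasing in $\nu$, and $\nu$ is concave in $\gamma$. So $j_s$ is convex on $[0,\infty)$. By Assumption \ref{as:disp}, $\E K_s=N\bar F(s)$ and $\E[K_s(K_s-1)]=\gamma_s\E K_s$. The claim is Jensen's inequality for the distribution of $K_s$ weighted by $K_s$.

\medskip\noindent\textbf{Claim 3.} \emph{For every realization,} $\displaystyle\int_0^HK_s\,j_s(K_s-1)\dd s\le\int_q^1D^{\mathrm{pub}}\dd p$.

Order the producers so that $w_1\ge\dots\ge w_N$. We first construct the equilibrium with public availability. For $v\ge0$, let $\chi(v)$ be the least $\sigma\ge0$ with $\sum_{i\ge2}(w_i-\sigma)^+\le v$. This function is nonincreasing and $1$-Lipschitz. Let $V$ solve
\[
\dot V=(\chi(V)-x)^+,\qquad V=0\text{ at }t=0,
\]
and put $\sigma=x+\dot V=\max\{x,\chi(V)\}$. Then $\sigma$ is continuous and nonincreasing in $t$, and $V\le\sum_{i\ge2}w_i$.

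If $\chi(V)<x$ at some $t$, the same holds at all earlier $t$, because $V$ is locally constant where it holds and $x$ is nonincreasing in $t$. In that case $V=0$. So in all cases $V=\sum_{i\ge2}(w_i-\sigma)^+$.

Set $S_i=\min\{w_i,\sigma\}$ for $p<1$. Then $p\dd R_1=\sigma\dd p$, and for every $i$,
\[
p\dd R_i-S_i\dd p=(\sigma-S_i)\dd p+p\dd(S_1-S_i).
\]
The function $S_1-S_i$ is nondecreasing, and it vanishes at prices where $S_i<w_i$. So \eqref{eq:verify} holds, and this is the equilibrium. With $D_1=(w_1-\sigma)^+$ and $\Phi(u)=\int_{w_1-u}^{w_1}(K_s-1)\dd s$, we have for $p<1$
\[
D^{\mathrm{pub}}=D_1+V,\qquad\dot V=(w_1-x)^+-D_1,\qquad V=\Phi(D_1).
\]

Now define
\[
\hat D_1=\int_0^{w_1}\zeta_{s,K_s-1}\dd s,\qquad\hat V=\int_0^{w_1}(K_s-1)\,\zeta_{s,K_s-1}\dd s,\qquad\hat D=\hat D_1+\hat V .
\]
The left side of the claim is $\int_q^1\hat D\dd p$. By \eqref{eq:layer}, $\dot{\hat V}=(w_1-x)^+-\hat D_1$, and $\hat V=0$ at $t=0$. Since $K_s$ is nonincreasing in $s$ and $0\le\zeta\le1$, we have $\hat V\ge\Phi(\hat D_1)$. As $\Phi$ is nondecreasing, $\hat V<V$ implies $\hat D_1<D_1$, and hence $\dot{\hat V}>\dot V$. The comparison principle gives $\hat V\ge V$. Finally,
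\[
\hat D-D^{\mathrm{pub}}=(\hat V-V)-(\dot{\hat V}-\dot V)=\frac{\partial}{\partial p}\big[p(\hat V-V)\big].
\]
The integral over $[q,1]$ is $-q(\hat V-V)|_{p=q}\le0$. This proves Claim 3.

\medskip
The three claims give \eqref{eq:goal}. Taking $q=0$ gives the statement about the expected price. Since $C(P)=\int_0^1(P-q)^+\dd x(q)$ and $x$ is nondecreasing, $\E C(P)$ weakly rises. By \eqref{eq:dwl}, expected welfare weakly falls.

For $q=0$, the function $j_s(\gamma)=\tau_s/(1+\gamma)$ is strictly convex. Under the additional hypothesis, Claim 2 is then strict on a set of levels of positive measure. So \eqref{eq:goal} is strict at $q=0$, and by continuity for all small $q$. If $X'>0$, the measure $\mathrm dx$ gives positive mass to every interval $[0,q]$ with $q>0$, so expected welfare falls strictly.
\end{proof}

\end{document}
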